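# The Optimal Convergence Factor of Multi-Step Iterative Refinement with an Inexact Shifted Cholesky Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-step refinement of Salkuyeh and Fahim uses a Cholesky factor of $\alpha I+A$ and adds a fixed multiple of the previous correction to each residual. We determine how much this idea can gain when the factorization has a backward error of norm at most $\delta$ and all other operations are exact. For every symmetric positive definite $A$ and every number $k$ of steps, the best worst-case convergence factor, over all shifts and constant coefficients, is the root in $(0,1)$ of $\delta(1-\rho^2)(1+\rho^{k-1})=2\lambda_{\min}\rho$. Optimal parameters are given explicitly. In this worst-case sense, the second step saves at most half an iteration per error reduction by $e$, and no number of steps gains more than a factor of two over the best one-step method. The proof rests on a sharp inequality for rational functions that omit a segment. For finite $k$ and shifts in $[0,\|A\|]$, we also construct very ill-conditioned matrices on which the actual rounding errors of the outer product Cholesky algorithm prevent acceleration.

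**Keywords:** iterative refinement, ill-conditioned system, Cholesky factorization, lower bound, optimal parameters.

## 1. Introduction

We are concerned with the system

$$Ax=b, \tag{1}$$

whose matrix $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD). We write $x^*$ for its solution, $\lambda$ for the smallest eigenvalue of $A$, $\|\cdot\|$ for the spectral norm, and $\mathrm{cond}(A)=\|A\|/\lambda$.

When $\mathrm{cond}(A)$ is large, the Cholesky factorization of $A$ may break down. A remedy going back to Riley [9], and studied by Wu, Shao and Zhu [15], is to factorize $\alpha I+A$ and refine with that factor. Salkuyeh and Fahim [10] added a multiple of the previous correction to the residual, found the exact region of convergence, and observed a reduction in the iteration count. Further variants appear in [2]. The extension to $k$ steps, $1\le k\le\infty$, has real parameters $\alpha$ and $\beta_j$, $1\le j<k$.

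**Algorithm 1.** `k-step refinement`

1. Set $x_0=0$, and $y_j=0$ for $j<0$
2. Compute a Cholesky factor $L$ of $\alpha I+A$
3. For $m=0,1,\ldots$ Do
4. $\quad r_m=b-Ax_m$
5. $\quad$ Solve $LL^Ty_m=r_m+\sum_{1\le j<k}\beta_jy_{m-j}$
6. $\quad x_{m+1}=x_m+y_m$
7. EndDo

The cases $k=1$ and $k=2$ are the methods of [15] and [10]. If $L$ is exact and $\alpha>0$ is fixed, the two-step method is Nesterov's extrapolation of the one-step method. Its optimal convergence factor is then known to be $1-\sqrt{\lambda/(\alpha+\lambda)}$, against $1-\lambda/(\alpha+\lambda)$ for $k=1$; see [3, Lemma 3.1] and [1, Lemma 3.2]. This suggests that tuning could greatly improve the results of [10].

With an exact factor, however, one would take $\alpha=0$. The shift is needed only because $L$ is inexact, so a comparison of the methods should include that error and let each method choose its own shift. We therefore assume that

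$$LL^T=\alpha I+A+E,\qquad E=E^T,\quad \|E\|\le\delta, \tag{2}$$

where $\delta>0$, and that lines 4–6 are carried out exactly. Put

$$\rho=\sup_b\ \limsup_{m\to\infty}\|x_m-x^*\|^{1/m},\qquad N=-1/\ln\rho .$$

Thus $N$ is the asymptotic number of iterations that reduce the error by the factor $e$. We set $\rho=\infty$ if $\alpha I+A+E$ is not SPD, and $N=\infty$ if $\rho\ge1$.

We find the minimum over all parameters of the supremum of $\rho$ over $E$, for every $A$ and every $k$. The square-root acceleration disappears. For $\lambda\ll\delta$, the optimal $N$ is about $2\delta/\lambda$ for each fixed $k$, and about $\delta/\lambda$ for $k=\infty$. For finite $k$, examples show that the obstruction persists when the parameters are chosen with knowledge of $E$, and when $E$ consists of actual rounding errors.

The closest earlier technique is Tannenbaum's solution of the gain margin problem by conformal mapping [12]. It has been used to bound the rates of gradient methods [14]; see also [11] on the effect of additional memory. Our lower bound for $k=\infty$ is an application of Tannenbaum's idea. That argument does not take the number of steps into account, and for finite $k$ we need Theorem 1 below, which appears to be new. Dmitrishin, Smorodin and Stokolos [4] solve a related problem of fixed degree for polynomials omitting a ray. They also work with the points where the boundary curve crosses the real axis, but by a variational argument.

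Section 2 contains the lower bound and the method that attains it. Three examples follow in Section 3, and Section 4 concludes.

## 2. Optimal method

Put $d=k-1$ and

$$g(z)=\alpha-\sum_{1\le j<k}\beta_jz^j,\qquad P(z)=A+(1-z)\big(g(z)I+E\big).$$

Let $Y(z)=\sum_{m\ge0}y_mz^m$. Since $r_m=b-A\sum_{j<m}y_j$, line 5 of Algorithm 1 says that $(A+E+gI)Y=(b-zAY)/(1-z)$. Hence, as formal power series,

$$P(z)Y(z)=b. \tag{3}$$

**Lemma 1.** *Let $0<t<1$, let $P(0)$ be SPD, and let the series $g$ converge for $|z|<1/t$. Then $\rho\le t$ if and only if $P(z)$ is nonsingular for $|z|<1/t$.*

**Proof.** If $\rho\le t$, then $Y$ converges in this disc for every $b$, and (3) shows that $P(z)$ is onto. Conversely, if $P$ is nonsingular there, then $Y$ is the Taylor series of $P^{-1}b$. So $\limsup\|y_m\|^{1/m}\le t$ and $\sum y_m=P(1)^{-1}b=x^*$. The same bound follows for $x^*-x_m=\sum_{j\ge m}y_j$. $\square$

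We shall use the substitution

$$z=\frac{w+t}{t(1+tw)},\qquad w=\frac{t(z-1)}{1-t^2z},\qquad \frac1{1-z}=-\frac{t(1+tw)}{(1-t^2)w}. \tag{4}$$

It maps $|w|<1$ onto $|z|<1/t$, with $z=1$ and $dz/dw=1/t-t$ at $w=0$. We also note that, for $-1\le x\le1$ and $|w|<1$,

$$\operatorname{Re}\frac{1-2xw+w^2}{1-w^2}=\frac{1+x}2\operatorname{Re}\frac{1-w}{1+w}+\frac{1-x}2\operatorname{Re}\frac{1+w}{1-w}>0. \tag{5}$$

The following inequality is our main tool.

**Theorem 1.** *Let $0\le d<\infty$ and $0<|a_j|<1$ for $1\le j\le d$. Put $\gamma=|a_1\cdots a_d|$, with $\gamma=1$ if $d=0$. Let*

$$f(w)=\frac{Q(w)}{w\prod_{j=1}^d(1-\bar a_jw)},$$

*where $Q$ is a complex polynomial of degree at most $d+1$ and $c=Q(0)\ne0$. If $f$ takes no value in $[-\delta,\delta]$ for $0<|w|<1$, then*

$$2|c|\ge\delta(1+\gamma).$$

*For every choice of the $a_j$, equality holds for some such $f$.*

**Proof.** Replacing $f(w)$ by $f(sw)$ and letting $s\uparrow1$, we may assume that $f$ omits the segment on the unit circle too. Write $\langle\cdot\rangle$ for the mean over that circle.

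*Step 1: a multiplier with the sign of $\operatorname{Im}f$.* In the disc, $f$ has one pole and no zero. So the curve $f(e^{i\theta})$ has winding number $-1$ about the origin. In particular, the real analytic function $\operatorname{Im}f(e^{i\theta})$ is not identically zero.

Let $\zeta_j=e^{i\theta_j}$ be the finitely many points where it changes sign. At each of them $\arg f$ passes through a multiple of $\pi$. Let $C$ contain the indices where $\arg f$ decreases, and $C'$ those where it increases. The total change of $\arg f$ is $-2\pi$, so $|C|=|C'|+2$. Define

$$R(e^{i\theta})=\pm\frac{\prod_{j\in C'}\sin\frac12(\theta-\theta_j)}{\prod_{j\in C}\sin\frac12(\theta-\theta_j)}.$$

Because $|C|=|C'|+2$, this is the restriction to the circle of the rational function

$$R(w)=\mathrm{const}\cdot w\,\frac{\prod_{j\in C'}(w-\zeta_j)}{\prod_{j\in C}(w-\zeta_j)} .$$

Thus $R(0)=0$ and $\nu=R'(0)\neq0$. On the circle, $R$ is real and changes sign exactly where $\operatorname{Im}f$ does. We choose its sign so that $W=R\operatorname{Im}f\ge0$ there.

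Expand $R$ in partial fractions:

$$R=\mathrm{const}+\sum_{j\in C}m_jK_j,\qquad K_j(w)=i\,\frac{\zeta_j+w}{\zeta_j-w}.$$

Since $K_j(e^{i\theta})=\cot\frac12(\theta_j-\theta)$, each $m_j$ is real and nonzero. For $\theta$ slightly below $\theta_j$, both $R$ and $\operatorname{Im}f$ have the sign of $m_j$. As the crossing is clockwise, $\operatorname{Im}f$ also has the sign of the real number $f(\zeta_j)$ there. Hence $m_jf(\zeta_j)\ge\delta|m_j|$. Since $|K_j'(0)|=2$, we obtain

$$\sum_{j\in C}m_jf(\zeta_j)\ge\delta\sum_{j\in C}|m_j|\ge\frac\delta2|\nu|. \tag{6}$$

*Step 2: an upper bound for $\langle W\rangle$.* The function $G=fR-\sum_{j\in C}m_jf(\zeta_j)K_j$ has no pole in the closed disc, and $\operatorname{Im}G=W$ on the circle. The mean value property and (6) give

$$\langle W\rangle=\operatorname{Im}(c\nu)-\sum_{j\in C}m_jf(\zeta_j)\le|\nu|\Big(|c|-\frac\delta2\Big). \tag{7}$$

*Step 3: a lower bound for $\langle W\rangle$.* The function $f^\#(w)=\overline{f(1/\bar w)}$ is a polynomial divided by $\prod_j(w-a_j)$. So $W$ extends to the rational function $R(f-f^\#)/(2i)$. It has no pole on the circle, and $W(0)=c\nu/(2i)$. Let

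$$B(w)=\prod_{j=1}^d\frac{|a_j|}{a_j}\,\frac{a_j-w}{1-\bar a_jw}.$$

Then $B(0)=\gamma$, and $BW$ is analytic in the closed disc.

Take any complex $\tau$ with $|\tau|<2\gamma/(1+\gamma)$. The number $\xi=\tau/(\gamma(2+\tau))$ has modulus less than one. Put $\Psi=2\xi B/(1-\xi B)$. Then $\Psi(0)=\tau$, the product $\Psi W$ is analytic in the closed disc, and

$$1+\operatorname{Re}\Psi=\operatorname{Re}\frac{1+\xi B}{1-\xi B}>0$$

on the circle. Therefore

$$0\le\langle(1+\operatorname{Re}\Psi)W\rangle=\langle W\rangle+\operatorname{Re}\big(\tau W(0)\big).$$

Optimizing over $\tau$ gives $\langle W\rangle\ge\gamma|c||\nu|/(1+\gamma)$. Comparison with (7) yields $\delta/2\le|c|/(1+\gamma)$, as claimed.

*Step 4: equality.* Put $\omega=\gamma(1+B)/(1+\gamma)$ and

$$f(w)=\frac{\delta}{2w}\big[1+w^2+\omega(w)(1-w^2)\big].$$

Since $B(\infty)=1/\gamma$, we have $\omega(\infty)=1$. So $f$ is bounded at infinity and has the required form, with $2c=\delta(1+\gamma)$. If $f(w)=\delta x$ with $x\in[-1,1]$, then $\omega=-(1-2xw+w^2)/(1-w^2)$. In the open disc this contradicts (5), because $\operatorname{Re}\omega\ge0$. $\square$

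For $1\le k\le\infty$, let $\rho_k$ be the root $t\in(0,1)$ of

$$\delta(1-t^2)(1+t^{d})=2\lambda t, \tag{8}$$

where $t^d$ means $0$ if $d=\infty$. With $t=e^{-s}$, the equation becomes

$$(1+e^{-ds})\sinh s=\lambda/\delta. \tag{9}$$

The left side increases strictly from $0$ to $\infty$; for finite $d$ this follows from $\coth s>1/s>d/(e^{ds}+1)$. So the root is unique, and

$$\delta(1-t^2)(1+t^d)>2\lambda t\qquad\text{for }0<t<\rho_k. \tag{10}$$

We come to the main result.

**Theorem 2.** *Let $A$ be SPD, $\delta>0$ and $1\le k\le\infty$. For Algorithm 1 under assumption (2),*

$$\min_{\alpha,\,\beta_j}\ \sup_{E=E^T,\ \|E\|\le\delta}\ \rho=\rho_k .$$

*Errors $E$ of rank at most one suffice for the lower bound. With $\sigma=\rho_k$, the minimum is attained by the following parameters.*

*(a) For $k=1$, $\alpha=\delta\sigma$.*

*(b) For $2\le k<\infty$,*

$$\alpha=\frac{\lambda}{1-\sigma^2}\Big(\sigma^2+\frac{\sigma^2-\sigma^{2d}}{(1+\sigma^d)^2}\Big),\qquad \beta_j=\lambda\frac{\sigma^{2j}+\sigma^{2d}}{(1+\sigma^d)^2}\ \ (1\le j<d),\qquad \beta_d=\frac{\lambda\sigma^{2d}}{(1+\sigma^d)^2}.$$

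*(c) For $k=\infty$, $\alpha=\delta\sigma$ and $\beta_j=\lambda\sigma^{2j}$.*

**Proof.** Put $h(z)=\lambda/(1-z)+g(z)$.

*Lower bound.* Let $v$ be a real unit eigenvector of $A$ for $\lambda$. For $E=\varepsilon vv^T$ we have

$$P(z)v=(1-z)\big(h(z)+\varepsilon\big)v. \tag{11}$$

Suppose that $\rho\le t$ for all $\varepsilon\in[-\delta,\delta]$, where $0<t<\rho_k$.

*Case 1: $k<\infty$.* By Lemma 1 and (11), $h$ omits $[-\delta,\delta]$ in $|z|<1/t$. Substitution (4) turns $h$ into a function of the form in Theorem 1, with $a_1=\dots=a_d=-t$ and $c=-\lambda t/(1-t^2)$. Hence $2\lambda t\ge\delta(1-t^2)(1+t^d)$, contrary to (10).

*Case 2: $k=\infty$.* No convergence of $g$ is assumed. Take $b=v$. Then $Y=Y_\varepsilon v$, where the scalar series $Y_\varepsilon$ converges for $|z|<1/t$ and $Y_\varepsilon(1)=1/\lambda$. By (3) and (11),

$$(1-z)(h+\varepsilon)Y_\varepsilon=1.$$

For $\varepsilon=0$, this continues $h$ meromorphically to the disc, with principal part $\lambda/(1-z)$ at $z=1$. For general $\varepsilon$, it shows that $h$ omits $[-\delta,\delta]$. Consequently $h=-\frac\delta2(\chi+1/\chi)$ for an analytic map $\chi$ into the unit disc, with $\chi(1)=0$ and $\chi'(1)=\delta/(2\lambda)$. Schwarz's lemma and (4) give $\delta(1/t-t)\le2\lambda$, again contrary to (10).

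*Upper bound.* Take the stated parameters and use (4) with $t=\sigma$. We claim that

$$h=-\frac{\delta}{2w}\big[1+w^2+\omega(1-w^2)\big],\qquad \omega=\frac{\sigma^d(1+\sigma^dz^d)}{1+\sigma^d}, \tag{12}$$

where $\omega=0$ if $d=\infty$. Indeed, in terms of $z$ the proposed expression for $h$ is

$$\frac{\delta}{2\sigma(1+\sigma^d)}\Big[(1+\sigma^d)^2\Big(\sigma^2+\frac{1-\sigma^2}{1-z}\Big)+\sigma^2(1-z)\sum_{0\le j<d}\sigma^{2j}z^j-\sigma^{2d}(1-\sigma^2z)\sum_{0\le j<d}z^j\Big],$$

with the last term absent if $d=\infty$. By (8), the factor in front equals $\lambda/((1-\sigma^2)(1+\sigma^d)^2)$. So the pole term is $\lambda/(1-z)$, and the remaining coefficients are $\alpha,-\beta_1,-\beta_2,\ldots$. This proves (12).

Note that $\operatorname{Re}\omega\ge0$ for $|z|<1/\sigma$. At $z=0$ we have $w=-\sigma$, so

$$\lambda+\alpha=h(0)\ge\delta(1+\sigma^2)/(2\sigma)>\delta.$$

Thus $\alpha I+A+E$ is SPD for every symmetric $E$ with $\|E\|\le\delta$.

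Suppose now that $P(z)v=0$ for such an $E$, a complex unit vector $v$, and $|z|<1/\sigma$. Since $P(1)=A$, we have $z\ne1$. Put $\lambda'=v^HAv\ge\lambda$ and $x=v^HEv/\delta\in[-1,1]$. The equation $v^HP(z)v=0$ reads

$$h(z)+\delta x+\frac{\lambda'-\lambda}{1-z}=0.$$

Multiply it by $-2w/(\delta(1-w^2))$ and use (4) and (12). The result is

$$\frac{1-2xw+w^2}{1-w^2}+\omega+\frac{\sigma(\lambda'-\lambda)}{\delta(1-\sigma^2)}\Big(\frac{1+\sigma}{1-w}+\frac{1-\sigma}{1+w}\Big)=0 .$$

The first term has positive real part by (5), and the other two have nonnegative real parts. This is impossible, so Lemma 1 gives $\rho\le\sigma$. $\square$

**Corollary 1.** *The optimal worst-case counts $N_k=-1/\ln\rho_k$ satisfy*

$$N_1\ge\frac{2\delta}\lambda,\qquad \max\Big\{\frac{N_1}2,\ N_1-\frac{k-1}2\Big\}\le N_k\le N_1 .$$

*As $\lambda/\delta\to0$, we have $N_1-N_k\to(k-1)/2$ for each finite $k$, and $N_1/N_\infty\to2$.*

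**Proof.** Let $s_k=1/N_k$. By (9), $\sinh s_1=\lambda/(2\delta)$, which gives the first inequality. Moreover,

$$\sinh s_k=\big(1+\tanh(ds_k/2)\big)\sinh s_1 .$$

Hence $s_k\ge s_1$. Since $\sinh s/s$ is increasing,

$$\frac{N_1}{N_k}=\frac{s_k}{s_1}\le1+\tanh\frac{ds_k}2\le\min\Big\{2,\ 1+\frac d{2N_k}\Big\}.$$

As $\lambda/\delta\to0$, we have $s_k\to0$ and $s_k/s_1=1+\tanh(ds_k/2)+O(s_k^2)$. Both limits follow. $\square$

The coefficients in (c) form a geometric sequence, so the best method of the whole family needs only one extra vector. The proof of the upper bound uses only $v^HAv\ge\lambda$, so its guarantee $\rho\le\sigma$ holds if $\lambda$ is any positive lower bound for the spectrum.

**Algorithm 2.** `Optimal refinement`

1. Set $\sigma=\sqrt{1+(\lambda/\delta)^2}-\lambda/\delta$ and $x_0=p_0=0$
2. Compute a Cholesky factor $L$ of $\delta\sigma I+A$
3. For $m=0,1,\ldots$ Do
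4. $\quad$ Solve $LL^Ty_m=b-Ax_m+p_m$
5. $\quad x_{m+1}=x_m+y_m$
6. $\quad p_{m+1}=\sigma^2(p_m+\lambda y_m)$
7. EndDo

## 3. Illustrative examples

The first example evaluates Theorem 2. In the other two, the coefficients may be chosen after the error $E$ is known.

**Example 1.** Table 1 lists the solutions of (9) for $\delta=100\lambda$.

Table 1. Optimal worst-case number of iterations per error reduction by $e$.

| $k$ | 1 | 2 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|
| $N_k$ | 200.0 | 199.5 | 195.5 | 152.2 | 100.0 |

These figures are compatible with the saving of about ten percent in [10, Table 3], where both methods use the same $\alpha$ and $\beta_1=0.1\alpha$. For small $\lambda$, the zero of $\lambda+(1-z)(\alpha-\beta_1z)$ near $1$ is $1+\lambda/(\alpha-\beta_1)+O(\lambda^2)$. To first order, the one-step method with shift $0.9\alpha$ has the same zero.

The obstruction comes from adding the momentum before the solve. For $\alpha=\delta$, the spectrum of $(LL^T)^{-1}A$ lies in $[1/K,1]$, where $K=1+2\delta/\lambda$. The classical second-order Richardson method [5] adds momentum after the solve and has convergence factor $(\sqrt K-1)/(\sqrt K+1)$. Here this gives $N\approx7.1$. Krylov methods with a shifted factor [7] are likewise outside the scope of Theorem 2.

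For the remaining examples we need a classical result.

**Theorem 3.** (Hurwitz and Carathéodory; see [8, Chapter VI]) *Let $f$ be analytic in the unit disc, vanish at the origin and nowhere else, and omit the value $1$. Then $|f'(0)|\le16$.*

**Lemma 2.** *Let $k<\infty$, $0<t<1$ and $\rho\le t$. Suppose that $A+(1-z)E$ has eigenvalues $\mu_1(z)$ and $\mu_2(z)$ that are analytic in $|z|<1/t$, equal $\lambda$ at $z=1$, and differ from each other at every other point. Then*

$$(1/t-t)\,|\mu_1'(1)-\mu_2'(1)|\le16\lambda .$$

**Proof.** The functions $F_i=\mu_i+(1-z)g$ are eigenvalues of $P(z)$, so they have no zeros in the disc by Lemma 1. Therefore $f=1-F_1/F_2=(\mu_2-\mu_1)/F_2$ is analytic, omits $1$, and vanishes only at $z=1$. Since $F_2(1)=\lambda$, the claim follows from (4) and Theorem 3. $\square$

**Example 2.** Suppose that $\lambda$ is a multiple eigenvalue of $A$, as it is in Example 3 of [10]. Take orthonormal eigenvectors $v_1,v_2$ for $\lambda$ and put $E=\delta(v_1v_1^T-v_2v_2^T)$. Lemma 2 applies with $\mu_{1,2}=\lambda\pm\delta(1-z)$. Since $1/t-t\ge-2\ln t$, this single error forces

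$$N\ge\frac{\delta}{4\lambda}$$

for every finite $k$ and all parameters.

**Example 3.** We now let $E$ arise from binary floating-point arithmetic with rounding to nearest, unit roundoff $u$, and no underflow or overflow. The real matrix $X=\alpha I+A$ is rounded entrywise to a matrix $(s_{ij})$ and factorized by the outer product algorithm without pivoting. Its step $j$ is

$$l_{jj}=\mathrm{fl}(\sqrt{s_{jj}}),\qquad l_{ij}=\mathrm{fl}(s_{ij}/l_{jj}),\qquad s_{ii'}\leftarrow\mathrm{fl}\big(s_{ii'}-\mathrm{fl}(l_{ij}l_{i'j})\big)\qquad(i,i'>j).$$

Lines 4–6 of Algorithm 1 remain exact. The next bound is essentially Wilkinson's [13]. We include a proof because we need it without any assumption on the condition number.

**Lemma 3.** *If $n^{3/2}u\le1/20$ and the factorization runs to completion, then $\|E\|\le5n^{3/2}u\|X\|$.*

**Proof.** Let $l_j$ be column $j$ of $L$. Let $S_j$ be the remaining block after step $j$, padded with zeros, so that $S_n=0$. Write $S_0=X+D_0$ and $S_j=S_{j-1}-l_jl_j^T+D_j$. Then $E=\sum_{j=0}^nD_j$, and entrywise

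$$|D_0|\le u|X|,\qquad |D_j|\le u|S_j|+3u|l_j||l_j|^T.$$

Put $\Delta=\sum_j\|D_j\|_F$. We have

$$S_j=X-\sum_{1\le i\le j}l_il_i^T+\sum_{0\le i\le j}D_i=\sum_{i>j}(l_il_i^T-D_i).$$

So the spectrum of $S_j$ lies in $[-\Delta,\|X\|+\Delta]$. Also $\|l_j\|^2\le\|LL^T\|\le\|X\|+\Delta$. Hence

$$\Delta\le(n^{3/2}+3n)u(\|X\|+\Delta)\le4n^{3/2}u(\|X\|+\Delta),$$

and the claim follows. $\square$

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge16$ be a power of $4$, let $n^{3/2}u\le c_0$, and let $n^{3/2}u\kappa\ge2^{15}$. Then there is an SPD matrix $A$ of order $n$ with $\mathrm{cond}(A)=\kappa$ such that Algorithm 1, with $L$ computed as above, has*

$$N\ge2^{-15}n^{3/2}u\,\kappa$$

*for every finite $k$, all coefficients $\beta_j$, and every $\alpha\in[0,\|A\|]$ for which the factorization runs to completion.*

**Proof.** We use two orderings of the same matrix, which have the same spectrum but different rounding errors. All $O$-constants below are absolute, and $c_0$ is taken sufficiently small.

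Let $q=n/4$ and $\theta=(q^{3/2}u/16)^{1/2}$, so that $\theta^2=n^{3/2}u/128$ and $u\le2\theta^2$. Put $\mathbf e=q^{-1/2}(1,\ldots,1)^T\in\mathbb R^q$ and $\Pi=\mathbf e\mathbf e^T$. Let $H$ be the $q\times q$ Kronecker power of $\frac12J-I$, where $J$ is the $4\times4$ matrix of ones. Then $H$ is symmetric and orthogonal, its entries are $\pm q^{-1/2}$, and $H\mathbf e=\mathbf e$. Define

$$S=2I-H-(1-\theta^2)\Pi,\qquad T_1=\begin{pmatrix}I&\theta\Pi\\ \theta\Pi&S\end{pmatrix},\qquad T_2=\begin{pmatrix}S&\theta\Pi\\ \theta\Pi&I\end{pmatrix}.$$

Each $T_i$ has the simple eigenvalue $0$, with unit eigenvectors

$$v_1=\frac1{\sqrt{1+\theta^2}}\begin{pmatrix}-\theta\mathbf e\\ \mathbf e\end{pmatrix},\qquad v_2=\frac1{\sqrt{1+\theta^2}}\begin{pmatrix}\mathbf e\\ -\theta\mathbf e\end{pmatrix}.$$

The other eigenvalues are $1$, $1+\theta^2$ and $3$. Take

$$A=\lambda I+\operatorname{diag}(T_1,T_2),\qquad\lambda=3/(\kappa-1)\le1 .$$

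Then $\mathrm{cond}(A)=\kappa$, $\|A\|\le4$, and $a=1+\lambda+\alpha\in[1,6]$. The algorithm preserves the block diagonal form, so $E=\operatorname{diag}(E_1,E_2)$. By Lemma 3, $\|E\|\le\delta:=40n^{3/2}u=O(\theta^2)$.

*The rounding errors.* Let $\hat S=\mathrm{fl}(S+(\lambda+\alpha)I)$. Every entry of $\hat S$ has modulus at least $\frac12q^{-1/2}$, because this bound holds before rounding and is a power of two.

In the first block, each of the first $q$ columns of the factor has the same number $\eta$ in all rows belonging to $S$, and zeros in its other off-diagonal positions. Here

$$\eta^2=\frac{\theta^2}{q^2a}(1+O(u)),\qquad \mathrm{fl}(\eta^2)\le\frac{2\theta^2}{q^2}=\frac u{8\sqrt q}.$$

The neighbours of a nonzero floating-point number $x$ are at distance at least $u|x|$ from it. So subtracting $\mathrm{fl}(\eta^2)$ from an entry of $\hat S$ and rounding leaves that entry unchanged. After $q$ steps the remaining block is therefore still $\hat S$. Let $\hat L$ be its computed factor. The part of $LL^T$ corresponding to $S$ is then $\hat L\hat L^T+q^2\eta^2\Pi$.

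In the second block, $\hat S$ is factorized first, and the corresponding part is $\hat L\hat L^T$. All other parts of $E_i$ contribute $O(\theta\delta)$ to $v_i^TE_iv_i$. Hence

$$v_1^TE_1v_1-v_2^TE_2v_2=\theta^2/a+O(\theta^3). \tag{13}$$

*The two eigenvalues.* For complex $s$ with $|s|<1/(2\delta)$, every eigenvalue of $T_i+sE_i$ lies within $|s|\delta<1/2$ of the spectrum of $T_i$. Exactly one of them, $\nu_i(s)$, therefore has modulus less than $1/2$. It is analytic, and it satisfies $|\nu_i(s)|\le|s|\delta$ and $\nu_i'(0)=v_i^TE_iv_i$. Schwarz's lemma gives

$$|\nu_i(s)/s-\nu_i'(0)|\le4\delta^2|s| .$$

Together with (13), this shows that

$$|\nu_1(s)-\nu_2(s)|\ge\theta^2|s|/8\qquad\text{for }|s|\le4.$$

We may assume that $\rho<1$. Apply Lemma 2 with $t=\max\{\rho,1/3\}$ and $\mu_i(z)=\lambda+\nu_i(1-z)$. Since $\lambda\le4/\kappa$, it gives

$$\frac1t-t\le\frac{128\lambda}{\theta^2}\le\frac{2^{16}}{n^{3/2}u\kappa}\le2 .$$

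This excludes $t=1/3$, so $t=\rho$. Finally, $2/N\le1/\rho-\rho$, which proves the theorem. $\square$

The order in Theorem 4 is already attained by $k=1$. To see this, let $A$ be any SPD matrix of order $n\ge16$ with $n^{3/2}u\le1/50$, and take $\alpha=50n^{3/2}u\|A\|$. The rounded matrix $S_0$ has smallest eigenvalue at least $48n^{3/2}u\|A\|$ and norm at most $2.04\|A\|$. It thus satisfies Wilkinson's sufficient condition for completion, $20n^{3/2}u\,\mathrm{cond}(S_0)\le1$; see [13] and [6, Section 10.1]. By Lemma 3, the spectrum of $LL^T-A$ lies in $[0,60n^{3/2}u\|A\|]$. The spectrum of $(LL^T)^{-1}A$ then lies in $[1/K,1]$ with $K=1+60n^{3/2}u\,\mathrm{cond}(A)$, and so $N\le K$.

## 4. Conclusion

For a factorization error of norm at most $\delta$, equation (8) gives the best worst-case convergence factor of the refinement of Salkuyeh and Fahim and of its extensions in Algorithm 1. Once the shift is optimized, $k$ steps save at most $(k-1)/2$ iterations per error reduction by $e$. The total gain never exceeds a factor of two, and Algorithm 2 approaches that factor as $\lambda/\delta\to0$. Theorem 4 shows that actual rounding errors can limit the gain to a constant factor as well. These bounds concern coefficients that do not depend on the iteration number. We leave open the optimal rate under (2) when they are allowed to vary.
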